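\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

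\begin{document}

\title[Sharp rates for CBO in Hilbert spaces]
{Sharp convergence rates for zero-temperature consensus-based optimization in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the speed of Consensus-Based Optimization with a fixed number of particles in an infinite-dimensional Hilbert space. We treat the time-discrete scheme at zero temperature, under the usual contraction condition on the parameters. The noise and the Gaussian initial data have an injective trace-class covariance with eigenvalues $q_k$, and the objective has a nondegenerate, well-separated global minimizer $x^*$. Above a swarm size that depends neither on the objective nor on the accuracy, the swarm converges to $x^*$ once a particle enters a fixed neighborhood of it. On this event the squared error after $n$ steps is, in probability, of exact order
\[
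R(n)=\sum_k\frac{(x^*_k)^2+q_k}{1+nq_k},
\]
under a regularity condition on $R$ that holds for power laws. No such covariance gives an error $O(n^{-1/2-\eta})$ with $\eta>0$. If the noise is instead spread over a subspace whose dimension is a sufficiently small multiple of $n$, the error for a minimizer of smoothness $s$ becomes $O(n^{-s})$ in probability, again once that neighborhood is entered. This is the order of the Kolmogorov width, and no comparison-based method improves on it for all such minimizers.
\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} minimizes a function from its values alone. Each particle of a swarm drifts toward a consensus point, which favors the particles of low energy, and receives a noise proportional to its distance from that point. In $\mathbb R^d$, global convergence is known for the mean-field equation and for finite swarms \cite{FKR,BRV}, and a variant has been analyzed over unbounded times \cite{BDP}. These results reach a higher accuracy by using more particles. Byeon, Ha and Won \cite{BHW} studied the zero-temperature scheme, in which the consensus point is the best particle. Their lower bound on the probability of reaching accuracy $\varepsilon$ with $N$ particles has the form $1-(1-P_\varepsilon)^N$, so that here too $N$ grows as $\varepsilon\to0$.

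CBO has recently been carried to function spaces. Khatab and Totzeck \cite{KT} use Gaussian processes to optimize in Sobolev spaces. Huang and Kouhkouh \cite{HK} formulate the dynamics in a separable Hilbert space, with trace-class noise. They observe that such a noise is very weak at high frequencies, which threatens premature convergence, and that small balls carry very little mass. To avoid both difficulties they project the noise onto a finite-dimensional \emph{active subspace}, assumed to contain the minimizer and the initial data, and prove convergence of the mean-field equation there. They identify the Kolmogorov width as the limit on the accuracy of such a truncation. Herty, Huang and Kouhkouh \cite{HHK} treat a finite time-discrete swarm with common noise, again on an active subspace. These works leave open what a given accuracy costs in the whole space, how that cost depends on the covariance, and whether the width can be attained.

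We answer these questions at zero temperature for the problem
\[
\text{find } x^*\in\argmin_{x\in H}\En(x),
\]
where $H$ is a real separable Hilbert space of infinite dimension, and $\En$ is a possibly non-convex functional with a nondegenerate, well-separated global minimizer.

Rates in Hilbert spaces are known for random methods that are given more information, such as directional derivatives \cite{PCCS} or exact subspace corrections \cite{GO}. The result closest to ours in form is that of Berthier, Bach and Gaillard \cite{BBG}. For stochastic gradient descent in a noiseless linear model, they show that the exponent is the smaller of the regularities of the optimum and of the random directions. Their recursion is linear and has a prescribed step size. The swarm studied here sees only which particle is best, and its step sizes are its own mutual distances.

\subsection{Motivation}

Two examples show what is at stake.

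\medskip\noindent\textbf{Example 1} (Control and Inverse Problems).
Tikhonov functionals and the reduced costs of linear-quadratic control problems, as in \cite[Examples 2--4]{HK}, are strongly convex and have a Lipschitz gradient. Their minimizers usually have infinitely many nonzero modes. A fixed active subspace therefore leaves an error that no number of particles or iterations can remove.

\medskip\noindent\textbf{Example 2} (Recovery of a Function).
The experiment of \cite{HK} takes $\En(u)=\frac12\|u-f\|^2$ in $L^2(0,1)$, with $f$ a single sine mode and noise eigenvalues $k^{-2}$. A Gaussian sample with this covariance falls within distance $\varepsilon$ of $f$ with probability at most $\exp(-c\,\varepsilon^{-2})$, see \cite{LS}. An argument that waits for a sample in this ball thus needs exponentially many particles. We show that a sufficiently large fixed swarm, started from such samples and run at zero temperature, needs of order $\varepsilon^{-4}$ iterations.

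\subsection{Model Formulation}

\subsubsection{The dynamics}
Given $\lambda,\sigma,\Delta t>0$ and $N\ge2$, the particles evolve by
\begin{equation}\label{eq:cbo}
X^i_{n+1}=X^i_n-\lambda\Delta t\,(X^i_n-\mm_n)+\sigma\|X^i_n-\mm_n\|\,\Delta W^i_n,\qquad i=1,\dots,N.
\end{equation}
Here $\mm_n=X_n^{I_n}$, and $I_n$ is the smallest index that minimizes $\En(X^i_n)$. We call this particle the \emph{leader}. This is the algorithm of \cite{HK} without projection, with the Gibbs weights $e^{-\alpha\En}$ taken at $\alpha=\infty$ as in \cite{BHW}. The experiment of \cite{HK} uses $\alpha=10^{15}$.

\subsubsection{The noise}
The increments $\Delta W^i_n$ have law $\Nc(0,\Delta t\,Q)$ and are independent of each other and of the initial data. The covariance $Q$ is trace class and injective. We write $Q\ee_k=q_k\ee_k$, with $q_1\ge q_2\ge\dots>0$ and $(\ee_k)$ an orthonormal basis. The orthogonal projection onto $V_M=\operatorname{span}\{\ee_1,\dots,\ee_M\}$ is denoted by $\mathsf P_M$.

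\subsection{Analytical Challenges and Main Contributions}

Under the usual condition on the parameters, a swarm whose leader stays in place collapses exponentially fast. Convergence in $H$ is at best polynomial, so the motion of the leader has to keep the swarm open forever. It must do so while the gradient moves to frequencies where the noise is arbitrarily weak. Moreover, a sharp rate needs more than a decrease of the energy at each step, because a biased selection could push the error into slowly relaxing modes.

Under Assumptions \ref{ass:E} and \ref{ass:par}, and for Gaussian initial data, we obtain the following.

\begin{enumerate}
\item \textbf{The Exact Rate of a Fixed Swarm.} There is $N_0$, independent of $\En$, such that a swarm of $N\ge N_0$ particles converges to $x^*$ once it visits a fixed neighborhood of $x^*$. The squared error is then of exact order $R(n)$ in probability, if $R$ satisfies \eqref{eq:reg} (Theorem \ref{thm:main}). For $q_k\asymp k^{-\gamma}$ and a minimizer of smoothness $s$, this order is $n^{-\min\{2s,\gamma-1\}/\gamma}$.

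\item \textbf{Two Barriers.} Whatever $Q$ and $N$, the error is almost surely not $O(n^{-1/2-\eta})$ for any $\eta>0$. A swarm that is too small almost surely fails to converge to $x^*$ (Theorem \ref{thm:barrier}).

\item \textbf{Attaining the Kolmogorov Width.} With an active subspace of dimension about $\delta n$ at step $n$, for small $\delta$, the same number of particles has error $O(n^{-s})$ in probability once it visits that neighborhood. This is optimal among methods that use only comparisons (Theorem \ref{thm:width}).
\end{enumerate}

The proofs rest on two mechanisms. On a slope, the multiplicative noise produces a few particles whose distance to the leader grows geometrically for about $\log N$ steps. They force a long jump of the leader, which reopens the whole swarm. Secondly, at high frequencies the mean displacement of the swarm is asymptotically parallel to $Q\nabla\En$, so that these modes follow a time-changed gradient flow. Potentials that track the size of the search are familiar from evolution strategies \cite{AAG,MFSA} and from particle swarm optimization \cite{SW}, and we borrow this general idea.

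\subsection{Organization}
\textbf{Section \ref{sec:results}} states the results, and \textbf{Section \ref{sec:apriori}} contains a priori estimates. \textbf{Section \ref{sec:collapse}} rules out premature collapse. The upper and lower bounds are proved in \textbf{Sections \ref{sec:upper}} and \textbf{\ref{sec:lower}}, and the growing active subspace is treated in \textbf{Section \ref{sec:width}}. \textbf{Appendix \ref{app:ext}} contains the extension lemma that reduces the non-convex case to the convex one.

\section{Convergence Guarantees}\label{sec:results}

The following two assumptions are in force throughout.

\begin{assumption}[The Objective Function]\label{ass:E}
The function $\En:H\to\mathbb R$ is continuous, and there is a point $x^*$ with $\En(x^*)=0$ and the following properties.
\begin{enumerate}
\item \textbf{Separation:} $\inf\{\En(x):\|x-x^*\|\ge r\}>0$ for every $r>0$.
\item \textbf{Nondegeneracy:} $\En$ is $C^2$ near $x^*$, and $A:=\nabla^2\En(x^*)$ is bounded below by a positive multiple of the identity.
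\end{enumerate}
\end{assumption}

\begin{assumption}[The Parameters]\label{ass:par}
We have $\lambda\Delta t<1$ and $\sigma^2\Tr Q<2\lambda-\lambda^2\Delta t$.
\end{assumption}

The second inequality is the mean-square contraction condition, as in \cite{HHK}. The noise intensity $\sigma>0$ may be arbitrarily small.

Lemma \ref{lem:ext} provides an open sublevel set $\Bc\ni x^*$, depending only on $\En$, which we call the \emph{basin}. If $\En$ is strongly convex with Lipschitz gradient on $H$, we take $\Bc=H$. Let
\[
\Ac:=\{\text{some particle visits }\Bc\},\qquad
R(t):=\sum_{k\ge1}\frac{\ip{x^*}{\ee_k}^2+q_k}{1+tq_k}.
\]
The function $R(t)$ decreases to $0$, and $tR(t)$ increases to $\infty$. We write $U_n=O_\PP(U'_n)$ on $\Ac$ if
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\PP(\Ac\cap\{U_n>KU'_n\})=0,
\]
and $U_n\asymp_\PP U_n'$ if also $U'_n=O_\PP(U_n)$.

\begin{theorem}[Exact Rate]\label{thm:main}
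There is $N_0=N_0(\lambda,\sigma,\Delta t,Q)$ with the following property. Let $N\ge N_0$, and let the initial particles be independent with law $\Nc(0,Q)$.
\begin{enumerate}[label=(\roman*)]
\item Almost surely on $\Ac$, all particles converge to $x^*$. Moreover $\PP(\Ac)\ge1-(1-p_\Bc)^N$, where $p_\Bc=\Nc(0,Q)(\Bc)>0$.
\item Suppose that for some $\theta\in(0,1)$ and $K<\infty$,
\begin{equation}\label{eq:reg}
R(t')\le K\,(t/t')^{\theta}R(t)\qquad\text{for all }1\le t'\le t.
\end{equation}
Then $\|\mm_n-x^*\|^2\asymp_\PP R(n)$ on $\Ac$, and $\|\mm_n-x^*\|^2=R(n)\,n^{o(1)}$ almost surely on $\Ac$.
\end{enumerate}
\end{theorem}

Outside $\Ac$ the leader cannot converge to $x^*$. By translating $\En$ and rescaling $Q$ and $\sigma$, the theorem covers every initial law $\Nc(\bar x,cQ)$ with $c>0$, with $x^*-\bar x$ in place of $x^*$ in $R$.

\begin{corollary}[Power Laws]\label{cor:power}
In the setting of Theorem \ref{thm:main}, let $q_k\asymp k^{-\gamma}$ with $\gamma>1$ and $\dist(x^*,V_M)\asymp M^{-s}$ with $s>0$. Then
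\[
\|\mm_n-x^*\|^2\asymp_\PP n^{-\min\{2s,\,\gamma-1\}/\gamma}\qquad\text{on }\Ac.
\]
If $2s\ge\gamma-1$, it suffices that $\dist(x^*,V_M)=O(M^{-s})$.
\end{corollary}

\begin{proof}
Split the sum $R(t)$ at $k=t^{1/\gamma}$. The terms $q_k$ contribute the order $t^{-(\gamma-1)/\gamma}$. Summing over dyadic blocks, the terms $\ip{x^*}{\ee_k}^2$ contribute the order $t^{-2s/\gamma}$ if $2s<\gamma$, and $O(t^{-1}\log t)$ otherwise. Thus $R$ has the stated order, and \eqref{eq:reg} holds.
\end{proof}

\begin{remark}
The best power law is $\gamma=2s+1$, and it gives the error $n^{-s/(2s+1)}$. The exponents in the corollary are those of posterior contraction for a Gaussian prior $\Nc(0,Q)$ and $n$ noisy observations \cite{vVvZ}, although here all evaluations are exact.
\end{remark}

\begin{corollary}[Finite Temperature]\label{cor:alpha}
Assume \eqref{eq:reg}, and let $\mm^\alpha_n$ be the consensus point of the scheme with weights $e^{-\alpha\En}$ and independent $\Nc(0,Q)$ initial particles. For every $\eta>0$ there are $N$ and $K$ such that, for all large $n$ and all $\alpha\ge\alpha_0(n)$,
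\[
\PP\big(\|\mm_n^\alpha-x^*\|^2\le KR(n)\big)\ge1-\eta .
\]
\end{corollary}

\begin{theorem}[Barriers]\label{thm:barrier}
Let $N\ge2$ be arbitrary, and let the initial particles be independent with law $\Nc(0,Q)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\eta>0$, the event $\{\|\mm_n-x^*\|=O(n^{-1/2-\eta})\}$ has probability zero.
\item If $(N-1)\,\sigma^2\Tr Q<2\lambda-\lambda^2\Delta t$, then $\PP(\mm_n\to x^*)=0$.
\end{enumerate}
\end{theorem}

The first barrier is removed by letting the covariance vary. Let $d$ be the integer fixed in \eqref{eq:pd} below, which depends only on $\lambda,\sigma,\Delta t,q_2$. Given an integer $M_0>d$ and $\delta\in(0,1]$, set $M_n=\max\{M_0,\lceil\delta\,2^{\lfloor\log_2n\rfloor}\rceil\}$ for $n\ge1$, and
\begin{equation}\label{eq:Qn}
Q_n:=\mathsf P_dQ+\frac{\bar q}{M_n}\,(\mathsf P_{M_n}-\mathsf P_d),\qquad \bar q:=\sum_{k>d}q_k .
\end{equation}

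\begin{theorem}[Growing Active Subspace]\label{thm:width}
Let $s>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $N\ge N_0$ and $\dist(x^*,V_M)=O(M^{-s})$. Run \eqref{eq:cbo} with $\Delta W^i_n\sim\Nc(0,\Delta t\,Q_n)$, from independent $\Nc(0,Q_0)$ initial particles. There is $\delta_0>0$, depending on $\En,s,N,\lambda,\sigma,\Delta t,Q$, such that for $\delta\le\delta_0$,
\[
\|\mm_n-x^*\|=O_\PP(n^{-s})\qquad\text{on }\Ac .
\]
\item Consider any randomized method that accesses the objective only by comparing pairs of its values, and let $\hat x_n$ be its output after $n$ comparisons. There is $x^*$ with $\dist(x^*,V_M)=O(M^{-s})$ such that, for $\En(x)=\|x-x^*\|^2$, almost surely $\liminf_n n^s\|\hat x_n-x^*\|>0$.
\end{enumerate}
\end{theorem}

One step of \eqref{eq:cbo} uses $N-1$ comparisons, so the two bounds match. The order $n^{-s}$ is that of the Kolmogorov $n$-width of the corresponding smoothness class \cite{Pinkus}. In (i) we have $\PP(\Ac)\ge1-(1-\Nc(0,Q_0)(\Bc))^N$, which is positive once $M_0$ is so large that $V_{M_0}$ meets $\Bc$.

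\section{A Priori Estimates}\label{sec:apriori}

Put $a=1-\lambda\Delta t$ and $C=\sigma^2\Delta t\,Q$, and let $c_k$ be the eigenvalues of $C$. Assumption \ref{ass:par} says that $0<a<1$ and $a^2+\Tr C<1$. The scheme reads
\begin{equation}\label{eq:step}
X^i_{n+1}=aX^i_n+(1-a)\mm_n+r^i_n\,\xi^i_{n+1},\qquad r_n^i:=\|X^i_n-\mm_n\|,
\end{equation}
with independent $\xi^i_n\sim\Nc(0,C)$. Let $(\Fc_n)$ be the filtration generated by the initial data and the noise, and let
\[
D_n:=\Big(\sum_i(r^i_n)^2\Big)^{1/2},\qquad S_n:=\sum_{j=0}^nD_j,\qquad Z^{ij}_n:=X^i_n-X^j_n,\qquad E_n:=\En(\mm_n).
\]
We record three facts, valid for any objective. First, the leader does not move. Hence $\mm_n$ is one of the particles at time $n+1$, and $E_n$ is nonincreasing. Secondly, for $i\ne j$,
\begin{equation}\label{eq:pair}
Z^{ij}_{n+1}=aZ^{ij}_n+r^{ij}_n\xi^{ij}_{n+1},\qquad r_n^{ij}:=\sqrt{(r^i_n)^2+(r^j_n)^2}\ge\|Z^{ij}_n\|/\sqrt2,
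\end{equation}
where $\xi^{ij}_{n+1}\sim\Nc(0,C)$ given $\Fc_n$. In particular, distinct particles almost surely remain distinct. Thirdly, by induction,
\begin{equation}\label{eq:ball}
\|X^i_k-\mm_0\|\le\Xi_lD_0\quad\text{for }k\le l,\qquad \Xi_l:=\prod_{k=1}^l\big(1+2\max_i\|\xi^i_k\|\big).
\end{equation}

\emph{In the rest of this section and in Sections \ref{sec:collapse} and \ref{sec:upper}, we assume in addition that $\En$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $H$. The initial particles are only assumed to be distinct, square integrable and independent of the noise.} We write
\[
g_n:=\nabla\En(\mm_n),\qquad G_n:=\|C^{1/2}g_n\|,\qquad\Gamma_n:=G_n+D_n .
\]
Constants $K,c>0$ may change from line to line and may depend on $N$ and $\En$. Constants $K_*$ depend only on $a$ and $C$.

\subsection{Energy Dissipation}

\begin{lemma}[Anti-Concentration]\label{lem:anti}
For $\xi\sim\Nc(0,C)$, $x\in H$, $y\in\mathbb R$ and $r,u>0$,
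\[
\PP\big(|\En(x+r\xi)-y|\le u\big)\le K\sqrt u/r .
\]
\end{lemma}

\begin{proof}
Condition on all coordinates of $\xi$ but the first. Then $\En(x+r\xi)$ is a $\mu c_1r^2$-strongly convex function of a standard normal variable. On either side of its minimizer, this function lies in $[y-u,y+u]$ on an interval of length at most $2\sqrt{u/(\mu c_1r^2)}$.
\end{proof}

The next lemma shows that the size of the swarm is paid for by the decrease of the energy.

\begin{lemma}[Dissipation]\label{lem:diss}
Let $N\ge2$. Then $\sum_n\Ex D_n^2\le K\,\Ex[D_0^2+E_0]$. For each $\beta>0$ there is $K_\beta$ such that every stopping time $T\ge1$ satisfies
\begin{equation}\label{eq:wdiss}
\Ex\sum_{j<T}(j+1)^\beta D_j^2\le K_\beta\,\Ex\Big[D_0^2+E_0+\sum_{1\le j<T}j^{\beta-1}E_j\Big].
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. For $i\ne I_n$, consider the event
\[
B_i=\{|\En(X^i_{n+1})-E_n|\le\eta(r^i_n)^2\}\cup\{\|\xi^i_{n+1}\|>1/\eta\}.
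\]
By Lemma \ref{lem:anti}, $\PP(B_i\mid\Fc_n)\le K\sqrt\eta$. If $I_{n+1}=i$, then $\|\mm_{n+1}-\mm_n\|\le r^i_n(1+\|\xi^i_{n+1}\|)$. If moreover $B_i$ fails, then $\eta(r_n^i)^2\le E_n-E_{n+1}$. The Cauchy--Schwarz inequality on $B_i$ therefore gives
\[
\Ex[\|\mm_{n+1}-\mm_n\|^2\mid\Fc_n]\le4\eta^{-3}\,\Ex[E_n-E_{n+1}\mid\Fc_n]+K\eta^{1/4}D_n^2 .
\]
For any $\varepsilon>0$,
\[
D_{n+1}^2\le(1+\varepsilon)\sum_i\|X^i_{n+1}-\mm_n\|^2+(1+1/\varepsilon)N\|\mm_{n+1}-\mm_n\|^2,
\]
and the sum has conditional mean $(a^2+\Tr C)D_n^2$. Choose first $\varepsilon$ and then $\eta$ small. For a suitable $K$, the quantity $W_n=D_n^2+KE_n$ then satisfies
\[
\Ex[W_{n+1}\mid\Fc_n]\le W_n-cD_n^2 .
\]
This proves the first claim. For bounded $T$, summation by parts gives
\[
c\,\Ex\sum_{j<T}(j+1)^\beta D_j^2\le\Ex W_0+K\,\Ex\sum_{1\le j<T}j^{\beta-1}W_j .
\]
The terms $Kj^{\beta-1}D_j^2$ are absorbed on the left for $j$ beyond a fixed index, and the first claim bounds the others. Monotone convergence extends \eqref{eq:wdiss} to all $T$.
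\end{proof}

For a given $\beta>0$, put
\[
Y_n:=\sum_{j=0}^n(j+1)^\beta D_j^2 .
\]
Both of our upper bounds will come from an inequality in the opposite direction, through the following lemma.

\begin{lemma}[From a Pathwise Inequality to a Rate]\label{lem:close}
Let $\varphi$ be positive and nonincreasing, with $\varphi(j)\le K_\varphi(n/j)^\theta\varphi(n)$ for $1\le j\le n$, and let $\beta>\theta>0$. There is $\varepsilon_0>0$, depending only on $K_\beta,K_\varphi,\beta,\theta$, with the following property. Suppose that $(\rho_n)$ is adapted, that $\Ex\rho_n^2=O(\varphi(n))$, and that almost surely, for some finite random $\mathsf K$,
\begin{equation}\label{eq:pathwise}
E_n\le\varepsilon_0\,n^{-\beta}Y_n+\mathsf K\rho_n^2\qquad\text{for all large }n.
\end{equation}
Then $E_n+n^{-\beta}Y_n$ is $O_\PP(\varphi(n))$, and is almost surely at most $\varphi(n)n^{o(1)}$.
\end{lemma}

\begin{proof}
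Replace $\rho_n^2$ by $\rho_n^2+\varphi(n)$ and enlarge $\mathsf K$, so that \eqref{eq:pathwise} holds for all $n\ge1$. Let $T$ be the first $n\ge1$ at which it fails with a constant $k$ in place of $\mathsf K$. Then $\PP(T=\infty)\to1$ as $k\to\infty$.

Put $y_n=\Ex\sum_{j\le n}(j+1)^\beta D_j^2\one_{\{j<T\}}$. We have $\Ex[E_j\one_{\{j<T\}}]\le\varepsilon_0j^{-\beta}y_j+K\varphi(j)$. We also have $\sum_{j=1}^nj^{\beta-1}\varphi(j)\le K'n^\beta\varphi(n)$, where $K'$ depends only on $K_\varphi,\beta,\theta$. In particular $n^\beta\varphi(n)$ is bounded below. By \eqref{eq:wdiss},
\[
y_n\le Kn^\beta\varphi(n)+K_\beta\varepsilon_0\sum_{j=1}^ny_j/j .
\]
Hence $z_n=\max_{1\le j\le n}y_j/(j^\beta\varphi(j))$ satisfies $z_n\le K+K_\beta K'\varepsilon_0z_n$. With $\varepsilon_0=1/(2K_\beta K')$ we obtain
\[
\Ex\big[(E_n+n^{-\beta}Y_n)\one_{\{T=\infty\}}\big]\le K\varphi(n).
\]
Markov's inequality gives the bound in probability. The almost sure bound follows from the Borel--Cantelli lemma along powers of two, since $E_n$ and $Y_n$ are monotone.
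\end{proof}

\subsection{Distances Between Particles}

Let $\zeta$ be a standard normal variable. We fix
\begin{equation}\label{eq:pd}
\varpi:=\frac14\,\PP\Big(\zeta\ge\frac{a^{-40}+1}{\sqrt{c_2}}\Big)\PP(\zeta\ge1),\qquad
p:=\Big\lceil\frac{16\log(1/\varpi)}{\log(1/a)}\Big\rceil,\qquad d:=2p+2 .
\end{equation}
We measure distances from below with the seminorm
\[
[y]:=\Big(\sum_{k\le d}\frac{c_d}{c_k}\ip{y}{\ee_k}^2\Big)^{1/2}\le\|y\|,
\]
for which the noise is isotropic. By \eqref{eq:pair}, almost surely $[Z_n^{ij}]>0$ for all $n\ge1$ and $i\ne j$.

\begin{lemma}[Negative Moments]\label{lem:pair}
There is $\chi=\chi(c_d,d)<1$ such that, for $i\ne j$ and $1\le u\le2p$,
\begin{equation}\label{eq:neg}
\Ex\big[[Z^{ij}_{n+1}]^{-u}\mid\Fc_n\big]\le\min\big\{\chi\,(a[Z^{ij}_n])^{-u},\;K_*(r^{ij}_n)^{-u}\big\}.
\end{equation}
Moreover, for $l\ge k+2$,
\begin{equation}\label{eq:jump}
\Ex\big[\|\mm_{k+1}-\mm_k\|/[Z^{ij}_l]\big]\le K_*\,a^{-(l-k)} .
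\end{equation}
\end{lemma}

\begin{proof}
Given $\Fc_n$, the variable $[Z^{ij}_{n+1}]$ has the law of $|x+t\zeta'|$. Here $\zeta'$ is standard normal in $\mathbb R^d$, $|x|=a[Z^{ij}_n]$, and $t=\sqrt{c_d}\,r^{ij}_n\ge\sqrt{c_d/2}\,|x|$. By Newton's theorem, the mean of $|x+y|^{2-d}$ over the sphere $|y|=r$ is $\max\{|x|,r\}^{2-d}$. Since $u\le d-2$, Jensen's inequality on each sphere yields
\[
\Ex|x+t\zeta'|^{-u}\le\Ex\max\{|x|,t|\zeta'|\}^{-u}.
\]
This gives \eqref{eq:neg} with $\chi=\Ex\max\{1,\sqrt{c_d/2}\,|\zeta'|\}^{-1}$.

For \eqref{eq:jump}, note that $\|\mm_{k+1}-\mm_k\|\le r^i_{k+1}+(1+\|\xi^i_{k+1}\|)r^i_k$. Use the first bound in \eqref{eq:neg} to go back from time $l$ to time $k+2$ for the first term, and to time $k+1$ for the second. Then apply the second bound, with $u=1$ for the first term and, after the Cauchy--Schwarz inequality, with $u=2$ for the second.
\end{proof}

Inequality \eqref{eq:jump} says that a jump of the leader separates every pair of particles by a comparable distance.

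\section{Absence of Premature Collapse}\label{sec:collapse}

The number $G_n$ is the slope of $\En$ as seen by the noise. We show that a swarm much smaller than this slope expands.

Let $\ell$ be the largest power of two not exceeding $\log N/(2\log(1/\varpi))$, and let $\kappa:=a^{-\ell}$. For large $N$, \eqref{eq:pd} gives
\begin{equation}\label{eq:ell}
\varpi^\ell\ge N^{-1/2},\qquad\kappa\ge N^{4/p}.
\end{equation}
We introduce the norms $\nu_n(y):=\|y\|+|\ip{g_n}{y}|/\Gamma_n$ and the quantities
\[
\Lambda_n:=\binom N2^{-1}\sum_{i<j}\log[Z^{ij}_n],\qquad U_n:=\sum_{i<j}\Big(\frac{\nu_n(Z^{ij}_n)}{[Z^{ij}_n]}\Big)^p .
\]
The first measures the size of the swarm. The second is large when two particles are close in $[\,\cdot\,]$ relative to their separation in $H$ or along the slope. Our potential is
\[
\Phi_n:=\Lambda_n-16\log\kappa\cdot\log(N^3+U_n).
\]

\begin{lemma}[Expansion on a Slope]\label{lem:window}
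There is $N_0=N_0(a,C)$ such that the following holds for $N\ge N_0$. For every deterministic initial configuration with all $[Z_0^{ij}]>0$, there is an $\Fc_\ell$-measurable variable $\Upsilon$ with
\[
\Phi_\ell-\Phi_0\ge\Upsilon,\qquad\Ex\Upsilon\ge1-KD_0/\Gamma_0,\qquad\Ex\Upsilon^2\le K .
\]
The constant $K$ does not depend on the configuration.
\end{lemma}

\begin{proof}
We drop the index $0$ from $g,G,D,\Gamma,\nu$. Each requirement below that $N$ be large depends only on $a$ and $C$.

\smallskip\noindent\textbf{Step 1.} \textit{(The shape of the swarm)}
Define $U_k'$ like $U_k$, but with the frozen norm $\nu$. Since $\Tr C\le1$ and $G\le\Gamma$, we have $\|\nu(\xi)\|_{L^{2p}}\le K_*$ for $\xi\sim\Nc(0,C)$. By \eqref{eq:pair}, \eqref{eq:neg} and H\"older's inequality, conditionally on $\Fc_k$,
\[
\bigg\|\frac{\nu(Z_{k+1}^{ij})}{[Z^{ij}_{k+1}]}\bigg\|_{L^p}\le\chi^{1/p}\,\frac{\nu(Z^{ij}_k)}{[Z^{ij}_k]}+K_* .
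\]
By convexity, the $p$-th power of the right-hand side is at most $\chi^{1/p}(\nu(Z_k^{ij})/[Z_k^{ij}])^p+K_*$. Therefore
\begin{equation}\label{eq:U}
\Ex U'_k\le\chi^{k/p}U_0+K_*N^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2.} \textit{(The leader makes a long jump)}
Let $\bar r>0$ be the $\lceil N/2\rceil$-th smallest of the radii $r_0^i$, and let $J=\max_{k\le\ell-2}\|\mm_{k+1}-\mm_k\|$. We claim that for large $N$ there is $\varepsilon=\varepsilon(N,L)\in(0,1]$ such that
\begin{equation}\label{eq:long}
\PP(J\ge\kappa^{30}\bar r)\ge\tfrac34\qquad\text{if }U_0\le N^3\text{ and }D\le\varepsilon G .
\end{equation}

Choose a unit vector $v\in V_2$ with $\ip{v}{Cg}=0$. For $\xi\sim\Nc(0,C)$, the variable $\ip v\xi$ has variance at least $c_2$ and is independent of $\ip g\xi$. Also $\PP(\|\xi\|>\varpi^{-1/2})\le\varpi$. So each of the two sets
\[
\mathcal L^\pm=\big\{\xi:\ \pm\ip v\xi\ge a^{-40}+1,\ \ \ip g\xi\le-G,\ \ \|\xi\|\le\varpi^{-1/2}\big\}
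\]
has probability at least $2\varpi$.

Let $\mathcal S_0=\{i:r^i_0\ge\bar r\}$, so that $|\mathcal S_0|\ge N/2$. Given $\mathcal S_k$, put $\mathcal S_k^\pm=\{i\in\mathcal S_k:\xi^i_{k+1}\in\mathcal L^\pm\}$. Set $\mathcal S_{k+1}=\mathcal S_k^+$ if $\ip{v}{\mm_{k+1}-\mm_k}\le0$, and $\mathcal S_{k+1}=\mathcal S^-_k$ otherwise. In words, we keep the group that the leader did not follow. Projecting on $v$, we get
\begin{equation}\label{eq:grow}
r^i_{k+1}\ge a^{-40}r^i_k\qquad\text{for }i\in\mathcal S_{k+1}.
\end{equation}
The set $\mathcal S_k$ is $\Fc_k$-measurable. Given $\Fc_k$, Chebyshev's inequality shows that each of $|\mathcal S^\pm_k|$ is at least $\varpi|\mathcal S_k|$, except with probability at most $1/(\varpi^2|\mathcal S_k|)$.

By \eqref{eq:ell} and \eqref{eq:U}, the first two of the events
\[
\mathcal S_{\ell-1}\neq\emptyset,\qquad\max_{k\le\ell}U'_k\le N^4,\qquad L\,\Xi_\ell D\le\tfrac12\sqrt\varpi\,G
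\]
therefore fail with probability at most $K_*\ell/\sqrt N$. The third fails with probability at most $1/8$ if $\varepsilon$ is small. For large $N$, all three hold with probability at least $3/4$. Assume that they do.

On the ball in \eqref{eq:ball} with $l=\ell$ we have $\|\nabla\En-g\|\le\sqrt\varpi\,G/2$. Moreover $\nu(Z^{ij}_k)\le N^{4/p}[Z^{ij}_k]\le\kappa\|Z^{ij}_k\|$ and $\Gamma\le2G$. Hence
\begin{equation}\label{eq:slope}
|\En(X^i_k)-\En(X^j_k)|\le3\kappa G\,\|Z^{ij}_k\|\qquad\text{for }k\le\ell .
\end{equation}
For $i\in\mathcal S_{k+1}$ and $k\le\ell-2$, the definition of $\mathcal L^\pm$ and the convexity of $\En$ give
\[
\En(X^i_{k+1})\le\En\big(aX^i_k+(1-a)\mm_k\big)-\tfrac12Gr^i_k\le\En(X^i_k)-\tfrac12Gr^i_k .
\]
Take $i\in\mathcal S_{\ell-1}$. By \eqref{eq:grow} and \eqref{eq:slope}, for large $N$,
\[
E_{\ell-1}\le\En(X^i_{\ell-1})\le E_0+3\kappa Gr^i_0-\tfrac12a^{80}\kappa^{40}Gr^i_0\le E_0-\kappa^{39}G\bar r .
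\]
On the other hand, $\mm_k$ and $\mm_{k+1}$ are both particles at time $k+1$, so \eqref{eq:slope} gives $E_0-E_{\ell-1}\le3\kappa\ell GJ$. Thus $J\ge\kappa^{38}\bar r/(3\ell)$, and \eqref{eq:long} follows.

\smallskip\noindent\textbf{Step 3.} \textit{(The drift with frozen gradient)}
Define
\[
\Upsilon_1=\binom N2^{-1}\sum_{i<j}\log\min\Big\{\frac{[Z^{ij}_\ell]}{[Z^{ij}_0]},\kappa^{27}\Big\},\qquad
\Upsilon_2=\log\max\Big\{\frac{N^3+U'_\ell}{N^3+U_0},\frac1{16}\Big\}.
\]
By \eqref{eq:neg}, $\Ex\big[[Z_0^{ij}]/[Z^{ij}_\ell]\big]\le\kappa$. So the negative part of each term of $\Upsilon_1$ has mean at most $\log(1+\kappa)\le1.1\log\kappa$, and $\Ex\Upsilon_1^2\le K$.

Suppose that the conditions in \eqref{eq:long} hold. Summing \eqref{eq:jump} over $k$ gives $\Ex\big[J/[Z^{ij}_\ell]\big]\le K_*\kappa$. For large $N$, each pair therefore satisfies $[Z^{ij}_\ell]\ge\kappa^{28}\bar r$ with probability at least $1/2$. At least one fifth of the pairs have $r^i_0,r^j_0\le\bar r$, and hence $[Z^{ij}_0]\le2\bar r\le\kappa\bar r$. In this case, then,
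\[
\Ex\Upsilon_1\ge(2.7-1.1)\log\kappa .
\]

We turn to $\Upsilon_2$, with $N$ so large that $\chi^{\ell/p}\le1/2$. By \eqref{eq:U}, $\Ex\Upsilon_2^2\le K$. If $U_0\le N^3$, the ratio in $\Upsilon_2$ is at least $1/2$, and Jensen's inequality gives $\Ex\Upsilon_2\le K_*/N$. If $U_0>N^3$, then $\Ex e^{\Upsilon_2}\le\frac34+\frac1{16}+K_*/N\le\frac78$, and so $\Ex\Upsilon_2\le-1/8$.

Consequently, for large $N$, the mean of $\Upsilon_1-16\Upsilon_2\log\kappa$ is at least $1$ when $U_0>N^3$, and also when $U_0\le N^3$ and $D\le\varepsilon G$. In the remaining case it is at least $-K$, and $D/\Gamma\ge\varepsilon/2$. In all cases it is at least $1-KD/\Gamma$.

\smallskip\noindent\textbf{Step 4.} \textit{(Updating the gradient)}
Let $\Xi=1+L\Xi_\ell$. By \eqref{eq:ball}, $\|g_\ell-g\|\le\Xi D$ and $\Gamma\le\Gamma_\ell+\Xi D$. Hence $\nu_\ell\le(1+\Theta)\nu$, where
\[
\Theta:=\frac{\Xi D}{\Gamma_\ell}\le\frac D\Gamma\;\Xi\Big(1+\frac{\Xi D}{D_\ell}\Big).
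\]
Some particle $i$ has $r_0^i\ge D/\sqrt N$, and $2D_\ell\ge[Z^{ij}_\ell]$ for any $j\neq i$. So \eqref{eq:neg} with $u=2$ gives $\Ex(D/D_\ell)^2\le K$. Since $\Xi$ has all moments, $\Ex\Theta\le KD/\Gamma$. Both $\log(1+\Theta)$ and its square are at most $\Theta$. Therefore
\[
\Upsilon=\Upsilon_1-16\log\kappa\cdot\big(\Upsilon_2+p\log(1+\Theta)\big)
\]
has the required properties.
\end{proof}

\begin{proposition}[Small Slopes Occur Regularly]\label{prop:nostall}
Let $N\ge N_0$. Almost surely, for every $\delta>0$ and all large $n$, each subinterval of $[0,n]$ of length at least $\delta n$ contains a time $j$ with
\[
G_j\le\frac{KS_n}{\delta n}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} \textit{(Summing the drift)}
Apply Lemma \ref{lem:window} at each time $i\ge1$, by the Markov property. Along each residue class modulo $\ell$, the centered variables $\Upsilon$ are martingale differences bounded in $L^2$, so they obey the strong law of large numbers. Almost surely, uniformly in $1\le j\le k\le n$ with $k-j\in\ell\mathbb Z$,
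\begin{equation}\label{eq:sumdrift}
\frac{k-j}\ell\le\Phi_k-\Phi_j+K\sum_{j\le i<k}\frac{D_i}{\Gamma_i}+o(n).
\end{equation}
Here $\Phi_k\le\log(2D_k)$ is almost surely bounded above, by Lemma \ref{lem:diss}.

\smallskip\noindent\textbf{Step 2.} \textit{(A lower bound on the potential)}
By \eqref{eq:jump}, the series $\sum_k(k+1)^{-2}\|\mm_{k+1}-\mm_k\|/[Z^{ij}_{k+2}]$ converges almost surely. So if $k<n$ and $\|\mm_{k+1}-\mm_k\|\ge n^{-3}$, all $[Z^{ij}_{k+2}]$ exceed a fixed random multiple of $n^{-5}$. Moreover $\nu_l(Z^{ij}_l)\le2D_l+2\|g_l\|$ is bounded in $l$, because $\|g_l\|^2\le2LE_0$. Hence $\Phi_{k+2}\ge-O(\log n)$, uniformly over such $k$.

\smallskip\noindent\textbf{Step 3.} \textit{(Conclusion)}
Let $j_0$ and $j_1$ be the first and last integers of the subinterval, and let $\underline G$ be the minimum of $G_j$ between them. As $S_n\ge D_0>0$, we may assume that $\underline G>2Ln^{-2}$. Let $k$ be the last time before $j_0$ with $\|\mm_{k+1}-\mm_k\|\ge n^{-3}$, and put $j=k+2$. If there is no such time, put $j=1$. Then $j\le j_0+1$ and $\Phi_j\ge-O(\log n)$.

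For $j\le i\le j_0$ we have $\|\mm_i-\mm_{j_0}\|\le n^{-2}$. Therefore $\Gamma_i\ge G_i\ge\underline G/2$ on all of $[j,j_1]$. Now \eqref{eq:sumdrift} gives $\delta n/\ell\le2KS_n/\underline G+o(n)$, which is the claim.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

Throughout this section $N\ge N_0$. For $t\ge1$ we use
\[
\|x\|_t^2:=\ip{x}{(I+tC)^{-1}x},\qquad\tau(t):=\Tr\big(C(I+tC)^{-1}\big).
\]
The dual norm of $\|\cdot\|_t$ is $(\|w\|^2+t\|C^{1/2}w\|^2)^{1/2}$, and $R(t)\asymp\|x^*\|_t^2+\tau(t)$.

\subsection{The Mean Displacement of the Swarm}

The jump of the leader depends on all past noise. To remove this memory, we weight each particle by its future time as leader:
\[
\pi^i_n:=(1-a)\sum_{l\ge0}a^l\,\one_{\{I_{n+l}=i\}} .
\]
This is an absolute probability sequence, in the sense of \cite{Blackwell}, for the averaging part of \eqref{eq:step}. Indeed $\sum_i\pi_n^i=1$ and $\pi^i_n=(1-a)\one_{\{I_n=i\}}+a\pi^i_{n+1}$, so that
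\[
\sum_i\pi^i_{n+1}X^i_{n+1}=\sum_i\pi^i_nX^i_n+\sum_i\pi^i_{n+1}r^i_n\xi^i_{n+1}.
\]
The adapted process $\bar X_n:=\sum_i\Ex[\pi^i_n\mid\Fc_n]X^i_n$ lies in the convex hull of the swarm, and its drift is
\[
b_n:=\Ex[\bar X_{n+1}-\bar X_n\mid\Fc_n]=\sum_ir^i_n\,\Ex[\pi^i_{n+1}\xi^i_{n+1}\mid\Fc_n].
\]
By the Markov property, $b_n$ is a fixed function of the configuration at time $n$. Since $\sum_i(\pi^i_{n+1})^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:b}
|\ip w{b_n}|\le D_n\|C^{1/2}w\|\quad\text{for all }w\in H,\qquad\text{and hence}\quad\|b_n\|_t\le D_n/\sqrt t .
\end{equation}

\begin{lemma}[The Remainder]\label{lem:rho}
The adapted process
\[
\rho_n:=\max_{j\le n}\Big\|\mm_j-x^*-\sum_{i<j}b_i\Big\|_n
\]
satisfies $\Ex\rho_n^2\le K\,\Ex\max_i\|X^i_0-x^*\|_n^2+K\tau(n)\,\Ex[D_0^2+E_0]$.
\end{lemma}

\begin{proof}
Put $\Sigma_k=\sum_{i<j}\|Z^{ij}_k\|_n^2$. By \eqref{eq:pair}, $\Ex\Sigma_{k+1}\le a^2\Ex\Sigma_k+N\tau(n)\Ex D_k^2$. By Lemma \ref{lem:diss}, the sum $\sum_k\Ex\Sigma_k$ therefore obeys the stated bound. Write
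\[
\mm_j-x^*-\sum_{i<j}b_i=(\mm_j-\bar X_j)+(\bar X_0-x^*)+\mathcal M_j,
\]
where $\mathcal M$ is a martingale. We have $\|\mm_j-\bar X_j\|_n^2\le\Sigma_j$. Since $\mm_k$ is $\Fc_k$-measurable and is a particle at time $k+1$,
\[
\Ex\|\mathcal M_{k+1}-\mathcal M_k\|_n^2\le\Ex\|\bar X_{k+1}-\mm_k\|_n^2\le\Ex\Sigma_{k+1}.
\]
Doob's inequality finishes the proof.
\end{proof}

\begin{proposition}[Convergence]\label{prop:conv}
Almost surely, all particles converge to $x^*$.
\end{proposition}

\begin{proof}
Since $\sum D_n^2<\infty$, we have $D_n\to0$ and $S_n=o(\sqrt n)$. Proposition \ref{prop:nostall} gives times $j\in[n/2,n]$ with $\sqrt n\,G_j\to0$. By convexity and \eqref{eq:b},
\[
E_n\le E_j\le\ip{g_j}{\mm_j-x^*}\le\big(\|g_j\|^2+nG_j^2\big)^{1/2}\big(\rho_n+S_n/\sqrt n\big).
\]
The first factor is bounded. As $C$ is injective, Lemma \ref{lem:rho} and dominated convergence give $\Ex\rho_n^2\to0$. Thus $E_n\to0$ in probability, and almost surely because it is monotone.
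\end{proof}

\subsection{Decoupling of the High Frequencies}

The bound \eqref{eq:b} does not control the direction of the drift. We now show that the selection cannot detect a high-frequency component of the noise that is uncorrelated with the slope.

\begin{lemma}[Decoupling]\label{lem:dec}
There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for every configuration of distinct particles and every $w\in H$,
\[
\ip{Cw}{g_0}=0\ \text{ and }\ \|Cw\|\le\delta\|C^{1/2}w\|\quad\Longrightarrow\quad|\ip w{b_0}|\le\omega(\delta)\,D_0\|C^{1/2}w\| .
\]
\end{lemma}

\begin{proof}
We drop the index $0$ from $b,g,G,D,\Gamma,\nu$. Take any sequence of configurations and vectors $w$ with $\|C^{1/2}w\|=1$, $\ip{Cw}g=0$ and $\|Cw\|\to0$. It suffices to show that $\ip wb/D\to0$ along a subsequence. We may thus assume that $G/D$ is bounded or tends to infinity. In this proof, $o_\PP$ and $O_\PP$ refer to this sequence.

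Let $z_i=\ip w{\xi^i_1}$, a standard normal variable. The vector $\xi^i_1-z_iCw$ is independent of $z_i$. Let $\tilde X$ be the swarm that starts from the same configuration, uses these vectors as noise in the first step, and uses $\xi^i_l$ in the later steps. It is independent of $z_1,\dots,z_N$. Denote its leader by $\tilde\mm_l$ and the index of the leader by $\tilde I_l$. By \eqref{eq:ball}, if $x$ and $y$ are particles of either swarm up to a fixed time, then
\begin{equation}\label{eq:lin}
\En(x)-\En(y)=\ip g{x-y}+O_\PP(D)\,\|x-y\| .
\end{equation}

\smallskip\noindent\textbf{Step 1.} \textit{(Near ties)}
Fix $l\ge1$, $\eta>0$ and $i\ne j$. We claim that for any deterministic $\varepsilon\to0$,
\begin{equation}\label{eq:ties}
\PP\big(r^i_{l-1}\ge\eta D,\ \ |\En(X^i_l)-\En(X^j_l)|\le\varepsilon\Gamma D\big)\to0 .
\end{equation}
If $G/D$ is bounded, condition on $\Fc_{l-1}$ and $\xi^j_l$, and apply Lemma \ref{lem:anti}. If $G/D\to\infty$, then \eqref{eq:lin} gives $\En(X^i_l)-\En(X^j_l)=\ip g{Z^{ij}_l}+o_\PP(\Gamma D)$. On $\{r^i_{l-1}\ge\eta D\}$, the first term is conditionally Gaussian with standard deviation at least $\eta DG\sim\eta D\Gamma$. This proves \eqref{eq:ties}.

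\smallskip\noindent\textbf{Step 2.} \textit{(The two swarms stay close)}
We show by induction on $l\ge1$ that
\begin{equation}\label{eq:close}
\max_i\nu(X^i_l-\tilde X^i_l)=o_\PP(D)\qquad\text{and}\qquad\|X_l^{I_l}-X_l^{\tilde I_l}\|=o_\PP(D).
\end{equation}
The first statement holds for $l=1$, because $X^i_1-\tilde X^i_1=r^i_0z_iCw$ and $\nu(Cw)=\|Cw\|$.

Assume the first statement at time $l$. By \eqref{eq:lin}, corresponding particles have energies that differ by $o_\PP(\Gamma D)$. Therefore $\En(X_l^{\tilde I_l})-\En(X_l^{I_l})$ and $\En(\mm_l)-\En(\tilde\mm_l)$ are both $o_\PP(\Gamma D)$. By \eqref{eq:ties}, with probability tending to one, either $I_l=\tilde I_l$, or both of these particles of $X$ had radius less than $\eta D$ at time $l-1$. In either case
\[
\|X_l^{I_l}-X_l^{\tilde I_l}\|\le2\eta D\big(1+\max_i\|\xi^i_l\|\big).
\]
Since $\eta$ is arbitrary, the second statement follows at time $l$. It gives $\|\mm_l-\tilde\mm_l\|=o_\PP(D)$, and then $\nu(\mm_l-\tilde\mm_l)=o_\PP(D)$ by \eqref{eq:lin}. The radii in the two swarms thus differ by $o_\PP(D)$. As $\nu(\xi^i_{l+1})=O_\PP(1)$, \eqref{eq:step} yields the first statement at time $l+1$.

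\smallskip\noindent\textbf{Step 3.} \textit{(Conclusion)}
Let $B^i_l$ be the event that exactly one of $I_l$ and $\tilde I_l$ equals $i$. On this event $\min_{j\ne i}\|Z^{ij}_l\|\le\|X_l^{I_l}-X_l^{\tilde I_l}\|$. By \eqref{eq:neg}, $\Ex[r^i_0/\|Z^{ij}_l\|]\le K_*a^{-l}$. So \eqref{eq:close} shows that $\PP(B^i_l)\to0$ along any subsequence on which $r^i_0/D$ stays away from zero. Since $z_i$ is centered and independent of $\tilde I_l$,
\[
\frac{|\ip wb|}D\le(1-a)\sum_i\sum_{l\ge1}a^{l-1}\frac{r^i_0}D\,\big|\Ex[z_i\one_{\{I_l=i\}}]\big|\le\sum_i\sum_{l\ge1}a^{l-1}\frac{r^i_0}D\,\PP(B^i_l)^{1/2}.
\]
The right-hand side tends to zero by dominated convergence.
\end{proof}

\subsection{A Pathwise Inequality}

By Lemma \ref{lem:dec}, the high frequencies move along a gradient flow, but we do not know a priori in which direction. The next proof excludes the backward direction by the monotonicity of the energy.

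\begin{proposition}\label{prop:path}
Let $0<\beta<1$ and $\varepsilon_0>0$, and let $\rho_n$ be as in Lemma \ref{lem:rho}. Then almost surely \eqref{eq:pathwise} holds with some finite $\mathsf K$.
\end{proposition}

\begin{proof}
Fix a sample path on which the conclusions of Propositions \ref{prop:nostall} and \ref{prop:conv} hold. We pass to the coordinates
\[
u_j=A^{1/2}(\mm_j-x^*),\qquad h_j=A^{-1/2}g_j,\qquad\bar b_j=A^{1/2}b_j,\qquad B=A^{1/2}CA^{1/2}.
\]
Then $G_j=\|B^{1/2}h_j\|$, and $|\ip w{\bar b_j}|\le D_j\|B^{1/2}w\|$ by \eqref{eq:b}. As $j\to\infty$,
\begin{equation}\label{eq:taylor}
h_j=u_j+o(\|u_j\|),\qquad2E_j=(1+o(1))\|u_j\|^2 .
\end{equation}
Suppose that \eqref{eq:pathwise} fails for every $\mathsf K$. Then, along a sequence $n\to\infty$, the number $v:=\|u_n\|$ is positive and
\[
\rho_n=o(v),\qquad Y_n\le Kn^\beta v^2 .
\]
All asymptotic statements below refer to this sequence.

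\smallskip\noindent\textbf{Step 1.} \textit{(High frequencies move slowly)}
By the Cauchy--Schwarz inequality, for $0\le j\le k\le n+1$,
\begin{equation}\label{eq:sumD}
\sum_{j\le i<k}D_i\le Kv\sqrt n\,\Big(\frac{k-j}n\Big)^{(1-\beta)/2}.
\end{equation}
For fixed $s>0$, let $\Pi_s$ be the spectral projection of $B$ onto $[0,s/n]$. By duality, $\|\Pi_sA^{1/2}x\|\le(\|A\|+s)^{1/2}\|x\|_n$. Hence, uniformly in $j\le n$,
\begin{equation}\label{eq:rep}
\Pi_su_j=\sum_{i<j}\Pi_s\bar b_i+o(v).
\end{equation}
Also $\|\Pi_s\bar b_i\|\le\sqrt{s/n}\,D_i$. Therefore, uniformly in $j\le k\le n$,
\begin{equation}\label{eq:holder}
\|\Pi_su_0\|=o(v),\qquad\|\Pi_s(u_k-u_j)\|\le K\sqrt s\,\Big(\frac{k-j}n\Big)^{(1-\beta)/2}v+o(v),
\end{equation}
where $K$ does not depend on $s$.

\smallskip\noindent\textbf{Step 2.} \textit{(Low frequencies are often small)}
By Proposition \ref{prop:nostall} and \eqref{eq:sumD}, each subinterval of $[0,n]$ of length $\delta n$ contains a time $j$ with $G_j\le Kv/(\delta\sqrt n)$. We call such a time \emph{$\delta$-regular}. At a $\delta$-regular time,
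\begin{equation}\label{eq:regular}
\|(I-\Pi_s)h_j\|\le\sqrt{n/s}\;G_j\le\frac{Kv}{\delta\sqrt s}.
\end{equation}
Take a $(\delta/2)$-regular time $j\in[\delta n/2,\delta n]$. Then \eqref{eq:taylor}, \eqref{eq:holder} and \eqref{eq:regular} with $s=1$ give $\|u_j\|=O(v)$. Since the energy is monotone, for each fixed $\delta>0$,
\begin{equation}\label{eq:Ov}
\|u_j\|=O(v)\quad\text{and}\quad h_j=u_j+o(v),\qquad\text{uniformly in }\delta n\le j\le n .
\end{equation}

\smallskip\noindent\textbf{Step 3.} \textit{(An interval on which the high frequencies grow)}
Take a $\frac12$-regular time $k\in[n/2,n]$. Then $\|u_k\|\ge(1-o(1))v$. By \eqref{eq:regular} and \eqref{eq:Ov}, we can fix $s_1$ so large that $F(j):=\|\Pi_{s_1}u_j\|$ satisfies $F(k)\ge3v/4$. By \eqref{eq:holder}, we can then fix $\delta$ so small that $F$ changes by at most $v/5$ over any $\delta n$ steps. In particular $F\le v/4$ on $[0,\delta n]$.

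Let $j_0$ be the last time before $k$ with $F(j_0)\le v/4$. Then $k-j_0>\delta n$, and we choose a $(\delta/2)$-regular time $j_1\in(j_0,j_0+\delta n]$. Thus $j_1\ge\delta n$ and
\begin{equation}\label{eq:F}
F(j_1)\le v/2,\qquad F(k)\ge3v/4,\qquad F>v/4\ \text{ on }[j_1,k].
\end{equation}
Finally, by \eqref{eq:holder}--\eqref{eq:Ov}, we can fix $s_0<s_1<s_2$ such that, with $\Pi:=\Pi_{s_2}$,
\begin{equation}\label{eq:cut}
\max_{j\le n}\|\Pi_{s_0}u_j\|\le v/8,\qquad\|(I-\Pi)u_{j_1}\|\le v/4 .
\end{equation}

\smallskip\noindent\textbf{Step 4.} \textit{(The time-changed flow)}
For $j\in[j_1,k]$, it follows from \eqref{eq:Ov}--\eqref{eq:cut} that
\[
\|B^{1/2}\Pi h_j\|\ge\sqrt{s_0/n}\,\|(\Pi_{s_1}-\Pi_{s_0})h_j\|\ge\sqrt{s_0/n}\;v/10 .
\]
Define $\eta_j=-\ip{\Pi h_j}{\bar b_j}/\|B^{1/2}\Pi h_j\|^2$. Then $|\eta_j|=O(\sqrt n\,D_j/v)$. We have $\|B\Pi\|\le s_2/n$, and $D_j\le(\delta n)^{-\beta/2}Y_n^{1/2}=O(v)$. With \eqref{eq:sumD}, this gives
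\begin{equation}\label{eq:eta}
\sum_{j_1\le j<k}|\eta_j|\,\|B\Pi\|=O(1),\qquad\max_{j_1\le j<k}|\eta_j|\,\|B\Pi\|=o(1).
\end{equation}

Let $w$ be a unit vector in the range of $\Pi$. Subtract a multiple of $\Pi h_j$ from $w$ to obtain $w'$ with $\ip{Bw'}{\Pi h_j}=0$. Then $\|B^{1/2}w'\|\le\|B^{1/2}w\|\le\sqrt{s_2/n}$, and by the choice of $\eta_j$,
\[
\ip w{\bar b_j+\eta_jB\Pi h_j}=\ip{w'}{\bar b_j}=\ip{w''}{b_j},\qquad w'':=A^{1/2}w' .
\]
The vector $w''$ satisfies $\ip{Cw''}{g_j}=\ip{Bw'}{h_j}=0$ and $\|C^{1/2}w''\|=\|B^{1/2}w'\|$. It also satisfies
\[
\|Cw''\|=\|A^{-1/2}Bw'\|\le\|A^{-1/2}\|\sqrt{s_2/n}\;\|C^{1/2}w''\| .
\]
Lemma \ref{lem:dec} therefore yields $\|\Pi\bar b_j+\eta_jB\Pi h_j\|\le o(1)\,D_j/\sqrt n$, uniformly in $j$. We insert this in \eqref{eq:rep}, and use \eqref{eq:sumD}, \eqref{eq:Ov} and \eqref{eq:eta}. Uniformly in $j\in[j_1,k]$,
\[
\Pi u_j=\Pi u_{j_1}-\sum_{j_1\le i<j}\eta_iB\Pi u_i+o(v).
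\]
The discrete Gr\"onwall lemma and \eqref{eq:eta} now give, with $T=\sum_{j_1\le i<k}\eta_i$,
\[
\Pi u_k=\prod_{j_1\le i<k}(I-\eta_iB\Pi)\,\Pi u_{j_1}+o(v)=e^{-TB\Pi}\,\Pi u_{j_1}+o(v).
\]

\smallskip\noindent\textbf{Step 5.} \textit{(Conclusion)}
The operator $e^{-TB\Pi}$ commutes with $\Pi_{s_1}$. If $T\ge0$, it is a contraction, and so $F(k)\le F(j_1)+o(v)$. This contradicts \eqref{eq:F}. If $T<0$, it decreases the norm of no vector. By \eqref{eq:F} and \eqref{eq:cut},
\[
\|u_k\|^2\ge F(k)^2+\|(\Pi-\Pi_{s_1})u_{j_1}\|^2-o(v^2)\ge\|u_{j_1}\|^2+\Big(\frac9{16}-\frac14-\frac1{16}\Big)v^2-o(v^2).
\]
In view of \eqref{eq:taylor} and \eqref{eq:Ov}, this contradicts $E_k\le E_{j_1}$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We return to a general objective satisfying Assumption \ref{ass:E}, and to independent $\Nc(0,Q)$ initial particles. The next lemma shows that the swarm can remove its initial high-frequency error only by accumulating a large total size $S_n$.

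\begin{lemma}[Cost of Accuracy]\label{lem:lower}
Let $N\ge2$. There are $c,K>0$ such that, for all $t\ge1$ and $y>0$,
\[
\PP\big(\exists n:\ S_n\le y\ \text{ and }\ \|\mm_n-x^*\|^2<cR(t)\big)\le\frac K{tR(t)}+\frac{Ky}{\sqrt{tR(t)}} .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} \textit{(The initial convex hull)}
Let $z$ be the point of smallest norm $\|\cdot\|_t$ in the convex hull of the vectors $X^i_0-x^*$. Put $Q^{(t)}=Q(I+tC)^{-1}$, so that $\|Q^{(t)}\|\le K/t$. For the inner product of $\|\cdot\|_t$, the Gram matrix of these vectors has entries with mean $\|x^*\|_t^2+\delta_{ij}\Tr Q^{(t)}$. Their variance is at most
\[
K\|Q^{(t)}\|\big(\|x^*\|_t^2+\Tr Q^{(t)}\big)\le KR(t)/t .
\]
On probability vectors, the quadratic form of the mean matrix is at least $\|x^*\|_t^2+\Tr Q^{(t)}/N$, which is of order $R(t)$. Chebyshev's inequality, applied to each entry, gives $\PP(\|z\|_t^2<4cR(t))\le K/(tR(t))$ for small $c$.

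\smallskip\noindent\textbf{Step 2.} \textit{(A separating functional)}
On $\{z\ne0\}$, let $w=(I+tC)^{-1}z/\|z\|_t$. This vector is $\Fc_0$-measurable, it satisfies $\|w\|^2+t\|C^{1/2}w\|^2=1$, and $\ip w{X^i_0-x^*}\ge\|z\|_t$ for all $i$. By \eqref{eq:step}, in step $j$ the minimum over $i$ of $\ip w{X^i_j-x^*}$ decreases by at most $\zeta_j:=\max_ir^i_j|\ip w{\xi^i_{j+1}}|$. So, if $S_n\le y$,
\[
\|\mm_n-x^*\|\ge\|z\|_t-\sum_{j\ge0}\zeta_j\one_{\{S_j\le y\}} .
\]
Since $\Ex[\zeta_j\mid\Fc_j]\le D_j/\sqrt t$, the last sum has mean at most $y/\sqrt t$. Markov's inequality concludes the proof.
\end{proof}

\subsection*{Conclusion of the Proof of Theorem \ref{thm:main}}

\noindent\textbf{Step 1.} \textit{(Reduction to the convex case)}
Let $\tilde\En$ be the strongly convex function of Lemma \ref{lem:ext}, or $\En$ itself when $\Bc=H$. Fix a time $n_1$. Restart the swarm from its configuration at time $n_1$, with the same noise and with objective $\tilde\En$. On $\{\mm_{n_1}\in\Bc\}$ the two swarms coincide forever. Indeed, the leader stays in $\Bc$, where the objectives agree, and a point outside $\Bc$ is worse than the leader for both. These events increase to $\Ac$ as $n_1\to\infty$.

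The particles at time $n_1$ are distinct, and they are square integrable by \eqref{eq:ball}. By \eqref{eq:step},
\[
\Ex\max_i\|X^i_{n+1}-x^*\|_t^2\le N\,\Ex\max_i\|X^i_n-x^*\|_t^2+\tau(t)\,\Ex D_n^2 .
\]
Hence $\Ex\max_i\|X^i_{n_1}-x^*\|_t^2=O(R(t))$. Sections \ref{sec:apriori}--\ref{sec:upper} thus apply to the restarted swarm, with $\Ex\rho_n^2=O(R(n))$. The shift of time is harmless, as $R(n/2)\le2R(n)$.

Proposition \ref{prop:conv} gives the convergence in (i). The bound on $\PP(\Ac)$ comes from the initial particles, and $p_\Bc>0$ because $\Nc(0,Q)$ has full support.

\smallskip\noindent\textbf{Step 2.} \textit{(The upper bound)}
Fix $\beta\in(\theta,1)$. By Proposition \ref{prop:path}, Lemma \ref{lem:close} applies to the restarted swarm with $\varphi=R$. For that swarm $E_n\asymp\|\mm_n-x^*\|^2$, and $S_n^2\le Kn^{1-\beta}Y_n$. The first $n_1$ steps add only a finite amount to $S_n$. Therefore
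\begin{equation}\label{eq:up}
\|\mm_n-x^*\|^2+S_n^2/n=O_\PP(R(n))\qquad\text{on }\Ac,
\end{equation}
and the left-hand side is at most $R(n)n^{o(1)}$ almost surely on $\Ac$.

\smallskip\noindent\textbf{Step 3.} \textit{(The lower bound)}
Let $k\ge1$ and $t=kn$. Then $R(t)\ge R(n)/k$, and \eqref{eq:reg} gives $tR(t)\ge c\,k^{1-\theta}nR(n)$. Apply Lemma \ref{lem:lower} with $y=k^{(1-\theta)/4}\sqrt{nR(n)}$. Uniformly in $n\ge1$,
\[
\PP\Big(S_n\le k^{(1-\theta)/4}\sqrt{nR(n)},\ \ \|\mm_n-x^*\|^2<cR(n)/k\Big)\le Kk^{-(1-\theta)/4}.
\]
Together with \eqref{eq:up}, letting $k\to\infty$ gives $R(n)=O_\PP(\|\mm_n-x^*\|^2)$ on $\Ac$. For the almost sure bound, take $k=n^\eta$ with any $\eta>0$, and apply the Borel--Cantelli lemma along powers of two. The monotonicity of $E_n$ covers the other values of $n$. \qed

\begin{proof}[Proof of Corollary \ref{cor:alpha}]
Choose $N\ge N_0$ with $\PP(\mm_0\in\Bc)\ge1-\eta/3$. By Lemma \ref{lem:anti} for $\tilde\En$, on this event the best value is almost surely attained by a single particle at every time. Drive all schemes with the same noise and initial data. The continuity of $\En$ and induction on $n$ show that, almost surely on this event, $\mm^\alpha_n\to\mm_n$ as $\alpha\to\infty$, for each $n$. Now apply Theorem \ref{thm:main}(ii).
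\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Letting $t\to\infty$ in Lemma \ref{lem:lower}, for each fixed $y$, we find
\begin{equation}\label{eq:Sinf}
\PP\Big(\mm_n\to x^*\ \text{ and }\ \sum_nD_n<\infty\Big)=0 .
\end{equation}

(i) The event in question is contained in $\Ac$. Consider the swarm restarted at time $n_1$ with objective $\tilde\En$, and let $T$ be the first $n\ge1$ at which its energy exceeds $kn^{-1-2\eta}$. By \eqref{eq:wdiss} with $\beta=1+\eta$, the sum $\sum_{j<T}(j+1)^{1+\eta}D_j^2$ is almost surely finite. So $\sum_jD_j<\infty$ almost surely on $\{T=\infty\}$. Taking the union over integers $k$ and $n_1$, we see that $\sum_jD_j<\infty$ almost surely on the event in (i). By \eqref{eq:Sinf}, that event has probability zero.

(ii) Let $\Sigma_n=\sum_{i<j}\|Z^{ij}_n\|^2$, so that $D_n^2\le\Sigma_n$. By \eqref{eq:pair}, $\Ex\Sigma_{n+1}\le(a^2+(N-1)\Tr C)\,\Ex\Sigma_n$, and the hypothesis says that this factor is less than one. Thus $\sum_nD_n<\infty$ almost surely, and \eqref{eq:Sinf} applies.
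\end{proof}

\section{The Growing Active Subspace}\label{sec:width}

The covariances $C_n=\sigma^2\Delta t\,Q_n$ given by \eqref{eq:Qn} are diagonal in $(\ee_k)$, agree with $C$ on $V_d$, and have trace at most $\Tr C$. Section \ref{sec:apriori} and Lemma \ref{lem:window} use no other property of the covariance. The results of Section \ref{sec:apriori} therefore remain valid, and so does Lemma \ref{lem:window} on any window of $\ell$ steps during which $C_n$ is constant. Their constants, including $N_0$, do not depend on $n$, $M_0$ or $\delta$. We now define $G_n=\|C_n^{1/2}g_n\|$, and $\Gamma_n$ and $\Phi_n$ accordingly.

\begin{proof}[Proof of Theorem \ref{thm:width}]
For (i), we use the following facts about the schedule. The covariance changes $O(\log n)$ times up to step $n$. The times of change are eventually congruent modulo $\ell$, because $\ell$ is a power of two. For large $n$,
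\[
\delta n/2\le M_n\le2\delta n,\qquad C_{n+1}\ge\tfrac12C_n,\qquad C_n\ge\frac c{M_n}\,\mathsf P_{M_n},\qquad\mm_n\in V_{M_n}.
\]
All of this survives a fixed shift of time. As in the proof of Theorem \ref{thm:main}, we may thus assume that $\En$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The constants $K$ and $c$ below do not depend on $\delta$ or on the time of the restart.

\smallskip\noindent\textbf{Step 1.} \textit{(A time of small slope)}
A change of covariance divides $\Gamma_n$ by at most $\sqrt2$, so it lowers $\Phi_n$ by at most $K$. Hence \eqref{eq:sumdrift} still holds when $j$ is a fixed, sufficiently late time of change. It shows that almost surely $\sum_{i\le n}D_i/\Gamma_i\ge3cn$ for all large $n$. Each term is at most one, so $\sum_{cn\le i\le n}D_i/\Gamma_i\ge cn$. Let $\beta=2s+1$. Then some $j\in[cn,n]$ satisfies
\[
G_j^2\le\Big(\frac1{cn}\sum_{cn\le i\le n}D_i\Big)^2\le Kn^{-1-\beta}Y_n .
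\]

\smallskip\noindent\textbf{Step 2.} \textit{(The upper bound)}
Let $M=M_j$ and $y=\mm_j-\mathsf P_Mx^*\in V_M$. By strong convexity,
\[
E_j-\En(\mathsf P_Mx^*)\le\ip{g_j}y-\frac\mu2\|y\|^2\le\frac{\|\mathsf P_Mg_j\|^2}{2\mu}\le KMG_j^2 .
\]
Also $\En(\mathsf P_Mx^*)\le\frac L2\dist(x^*,V_M)^2$ and $c\delta n/2\le M\le2\delta n$. Therefore, almost surely for all large $n$,
\[
E_n\le K\delta\,n^{-\beta}Y_n+K_\delta\,n^{-2s},
\]
with $K_\delta$ depending on $\delta$. Apply Lemma \ref{lem:close} with $\varphi(n)=\rho_n^2=n^{-2s}$ and $\theta=2s$. Its threshold $\varepsilon_0$ does not depend on $\delta$. For $\delta\le\varepsilon_0/K$ it gives $E_n=O_\PP(n^{-2s})$, which proves (i).

\smallskip\noindent\textbf{Step 3.} \textit{(Optimality)}
For (ii), we use the counting argument for comparison-based methods, see \cite{TG}. Let $H_k=\operatorname{span}\{\ee_j:2^k\le j<2^{k+1}\}$. Draw $x^*=\sum_{k\ge0}y_k$ independently of the method, with $y_k$ uniform in the ball of radius $2^{-ks}$ of $H_k$. Then $\dist(x^*,V_M)=O(M^{-s})$.

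Given $n$, choose $k$ with $n\le2^k<2n$. For a fixed random seed, the method has at most $3^n$ possible outputs after $n$ comparisons. Any fixed point lies within $2^{-ks}/6$ of $x^*$ with probability at most $6^{-2^k}$, by comparing volumes in $H_k$. Hence
\[
\PP\big(\|\hat x_n-x^*\|\le(2n)^{-s}/6\big)\le2^{-n}.
\]
The Borel--Cantelli lemma and Fubini's theorem give a deterministic $x^*$ as claimed.
\end{proof}

\section{Conclusion}

At zero temperature, and near a nondegenerate minimizer, the decay of trace-class noise does not stop a large fixed swarm. It sets the speed of the swarm, which under \eqref{eq:reg} is given by $R$. For power laws, the best fixed covariance is the one whose samples are as smooth as the minimizer. An active subspace is not needed for convergence, but one that grows linearly in time raises the speed to the limit given by the Kolmogorov width.

Three limitations remain. The value of $N_0$ produced by the proof is far too large to guide practice. For non-convex objectives, we bound the probability of entering the basin only through the initial sample. Finally, Corollary \ref{cor:alpha} does not quantify how large $\alpha$ must be.

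\appendix

\section{A Strongly Convex Extension}\label{app:ext}

\begin{lemma}\label{lem:ext}
Under Assumption \ref{ass:E}, there are $e_0>0$ and a strongly convex function $\tilde\En$ on $H$, with Lipschitz gradient, such that
\[
\Bc:=\{\En<e_0\}=\{\tilde\En<e_0\}\qquad\text{and}\qquad\tilde\En=\En\ \text{ on }\Bc .
\]
\end{lemma}

\begin{proof}
Translate so that $x^*=0$. Choose $r,\mu>0$ such that, on the ball of radius $r$, the Hessian of $\En$ is bounded and at least $\mu I$. Let $\psi$ be a smooth function of $\|x\|$ that equals $1$ for $\|x\|\le r/2$ and $0$ for $\|x\|\ge3r/4$. Set
\[
\tilde\En(x)=\psi(x)\En(x)+K\big(\|x\|-r/4\big)_+^2 .
\]
The first term has a bounded Hessian on $H$, and it is $\mu$-strongly convex for $\|x\|<r/2$. The second is convex, has a Lipschitz gradient, and has Hessian at least $(K/2)I$ for $\|x\|\ge r/3$. For large $K$, the sum is therefore $\mu$-strongly convex near every point, and hence on $H$. It equals $\En$ for $\|x\|\le r/4$ and is at least $\mu r^2/32$ elsewhere. Take $e_0=\min\{\mu r^2/32,\ \inf_{\|x\|\ge r/4}\En(x)\}$.
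\end{proof}

\end{document}
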